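# The Experimental Cost of Understanding Noisy Neural Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

How many experiments does it take to establish how a neural circuit causes behavior? Ramaswamy argued that basic questions take exponentially many in the number $n$ of neurons, while most animals live long enough for only sub-linearly many. Here we count experiments, without complexity assumptions and without charging for computation, in recurrent circuits of noisy spiking neurons. The connectome and the behavioral readout are known, and every neuron can be recorded and controlled. Each neuron applies an unknown saturating gain function, bounded away from 0 and 1, to an unknown weighted sum of at most $d$ inputs. Suppose the gain functions have $s$ bounded derivatives. At fixed accuracy and trial length, we prove that $\tilde O\big(dn^{1/s}+(d+n^{1/(2s)})q\big)$ experiments suffice to predict behavior under $2^q\le 2^n$ perturbations that are disclosed afterwards. This is optimal in the worst case, up to logarithmic factors, when $\log^3 n\lesssim d\le n/4$. For analytic gain functions, the powers of $n$ disappear. In that case we also determine the cost of all six of Ramaswamy's questions. Those about sufficient circuits of size $k$, with $d\lesssim k\le n/2$, take $\tilde\Theta(dk)$ experiments. Those about necessary neurons take $\tilde\Theta(dn)$.

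---

Whole-brain imaging, single-cell stimulation and connectomics are increasingly available in the same organisms. Their combined purpose is a causal account of behavior. Ramaswamy (1) asked whether such an account can be obtained within the lifetime of an animal. He observed that most animals allow fewer trials than they have neurons, so that only sub-linear protocols are feasible. He then posed six questions about sufficient and necessary sets of neurons, and proved them $\mathcal{NP}$-hard. Further hardness results have followed (2, 3). These results bound computation, however, and computation can be done without the animal. They leave the number of experiments open.

Statistical work has addressed parts of this question. Joint stimulation and connectomic priors reduce the data needed to estimate synaptic weights (4, 5). For causal networks of bounded in-degree, $O(\log n)$ distinct interventions suffice to learn all interventional distributions, but each is repeated polynomially many times in $n$ (6). For generalized linear networks with known gain functions, the bounds in (7) are also polynomial in $n$. Parallel sampling in factored decision processes gives bounds in terms of the largest local probability table (8), which here would have $2^d$ entries. The price of certifying a single claim about a given mechanism is studied in (9).

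The obstacle to a sub-linear bound is the accumulation of error. A shift of order $1/\sqrt n$ in every spike probability can change behavior. Measuring even one probability to that accuracy takes of order $n$ trials.

Here we show that the smoothness of the single-neuron gain function decides whether this obstacle can be avoided. We use a standard model of a stochastic spiking neuron (10), with no restriction on recurrence or on the stability of the dynamics.

**Definition 1** (Noisy Circuit). *A noisy circuit has $n$ neurons and runs for $T$ steps per trial. Each neuron has at most $d$ synapses, with known sources and known delays of at most $L<T$ steps. Unless it is clamped, neuron $i$ spikes at step $t$ with probability*
$$\varphi_i\big(w_i\cdot z_i(t)+u_i(t)\big),$$
*independently of the other neurons given the past. The binary vector $z_i(t)$ lists the spikes arriving at its synapses, and $u_i(t)$ is the injected current. The weights, which lie in $[-W,W]$, and the gain functions $\varphi_i$ are unknown.*

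**Definition 2** (Smoothness). *Fix a known constant $0<\eta\le 1/4$. A circuit has smoothness $s\in\{1,2,\dots,\infty\}$ if each gain function $\varphi$ satisfies the following.*

1. *Noise floor: $\eta\le\varphi\le1-\eta$.*
2. *Derivatives: $|\varphi^{(j)}|\le j!\,\eta^{-j}$ for all integers $1\le j\le s$.*
3. *Saturation: there are $\theta\in[-W,W]$ and limits $\varphi_\pm$, with $\varphi_+-\varphi_-\ge\eta$, such that $|\varphi(\theta\pm v)-\varphi_\pm|\le e^{-\eta v}/\eta$ for $v\ge0$.*

We call the case $s=\infty$ *analytic*. A *perturbation* decides at each step, possibly from earlier spikes, which neurons are clamped to spike or to stay silent, and what current the others receive. An *experiment* is one trial under one perturbation, with all spikes recorded. The *readout* is a known binary function of the spikes, such as the firing of a motor neuron. We write $f(\pi)$ for the probability that the readout is 1 under the perturbation $\pi$.

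**Definition 3** (Prediction Problem). *Let $1\le q\le k\le n$. A list of at most $2^q$ perturbations is fixed, each leaving at most $k$ neurons unsilenced. It is disclosed only after the last experiment. With probability at least $2/3$, one must then report $f(\pi)$ to within $\varepsilon$ for every $\pi$ on the list.*

The choice $k=n$ permits arbitrary perturbations. Put
$$H=(kT/\varepsilon^2)^{1/(2s)},\qquad\text{with } H=1\text{ if }s=\infty .$$
The notation $\tilde O$ hides powers of $\log(nTW/\varepsilon)$, and constants may depend on $\eta$, $L$ and $s$.

**Theorem 1.** *For noisy circuits of smoothness $s$, the prediction problem can be solved with*
$$\tilde O\!\left(dH^2+\frac{(d+H)\,q}{\varepsilon^2}\right)$$
*experiments.*

The protocol produces one polynomial-time simulator of the circuit, from which all the predictions are read. No term of the bound can be removed.

**Theorem 2.** *Fix $s$ and $T\ge2$. Let $\eta$ and $\varepsilon$ be sufficiently small, $W\ge n$ and $k\ge4d$. In the worst case over connectomes and readouts, every protocol for the prediction problem uses $\Omega((d+H)q/\varepsilon^2)$ experiments. If $d\ge C\log^3(k/\varepsilon)$ for a suitable constant $C$, it also uses $\Omega(dH^2/\log^3(k/\varepsilon))$ experiments.*

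In this range, and at fixed accuracy, being ready to predict one arbitrary perturbation costs $\tilde\Theta(dn^{1/s})$ experiments. With one bounded derivative, the cost is the number $dn$ of synapses. With two, it is $d\sqrt n$. With analytic gain functions, it is the number of synapses on a *single* neuron. For analytic circuits, $\tilde O(dj)$ experiments likewise give the behavioral effect of silencing each set of $j$ neurons while the rest of the brain stays active.

We now turn to the six questions of (1). Fix a stimulus and a criterion $\tau$. Let $f(N)$ be the probability of the behavior when every neuron outside $N$ is silenced. The set $N$ is a *degenerate circuit* if $f(N)\ge\tau$. A set is *vital* if it meets every degenerate circuit. Minimality refers to inclusion. The problems are to find, or report the absence of:

1. a degenerate circuit of size $k$;
2. a minimal degenerate circuit of size $k$;
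3. a degenerate circuit of minimum size;
4. all vital sets of size 1;
5. the number of minimal vital sets of size $k$;
6. a minimal vital set of size $k$.

Noise requires a tolerance.

**Definition 4** ($\varepsilon$-Correct Answer). *An answer is $\varepsilon$-correct if it is correct for some family of degenerate circuits that includes every $N$ with $f(N)\ge\tau+\varepsilon$ and no $N$ with $f(N)<\tau-\varepsilon$.*

In Problem 3, $k$ is a known bound on the size of some set with $f(N)\ge\tau+\varepsilon$.

**Theorem 3.** *Fix $s$ and $T\ge2$, and require an $\varepsilon$-correct answer with probability at least $2/3$.*

*(a) Problems 1–3 can be solved with $\tilde O((d+H)k/\varepsilon^2)$ experiments. Problems 4–6 obey the same bound with $n$ in place of $k$, including in $H$.*

*(b) Let $\varepsilon$ be sufficiently small, $\tau=1/2$, $W\ge n$, and $C$ a suitable constant. If $Cd\le k\le n/2$, each of Problems 1–3 needs $\Omega(dk/(\varepsilon\log k)^2)$ experiments in the worst case. If $n\ge Cd$, each of Problems 4–6 needs $\Omega(dn/(\varepsilon\log n)^2)$, even for vital sets of size 1. Both bounds hold already for analytic circuits.*

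The two parts match up to logarithms whenever $H\le d$, and in particular for analytic circuits. None of the six questions takes exponentially many experiments in this model. The cost of sufficiency is set by the size of the circuit sought. The cost of necessity is set by the size of the brain.

The main idea is that the two kinds of estimation error are paid for differently. Suppose that the spike rule of each neuron at each step is estimated independently, with bias $\zeta$ and random error of size $\sigma$. We prove that the largest squared error among the $2^q$ predictions is, with high probability, of order at most
$$kT\zeta^2+q\sigma^2 .$$
Only the bias is multiplied by the number of neurons. Each neuron may therefore be measured coarsely, provided that the estimate is nearly unbiased. Smoothness determines the cost of removing the bias.

These results have limits. They assume additive synaptic input, independent noise, a noise floor, and control of every neuron at every step. The logarithmic factors are large. Moreover, our solutions to the six problems search the simulator exhaustively, so they save experiments and not computation.

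## References

1. V. Ramaswamy, An algorithmic barrier to neural circuit understanding, *bioRxiv* 639724 (2019).
2. V. S. Sharma, P. Srivastava, arXiv:2006.08266 (2020).
3. F. Adolfi, M. Vilas, T. Wareham, *International Conference on Learning Representations* (2025).
4. T. Hu, D. B. Chklovskii, arXiv:1210.1544 (2012).
5. D. A. Pospisil, *et al.*, The fly connectome reveals a path to the effectome, *Nature* (2024).
6. J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy, arXiv:1805.09697 (2018).
7. N. Xiong, W. Chen, arXiv:2206.07883 (2022).
8. C. Lu, L. Shi, Z. Chen, C. Wu, A. Wierman, arXiv:2411.07591 (2024).
9. D. He, L. Wu, X. Wang, C. Kong, H. Peng, arXiv:2611.08469 (2026).
10. W. Gerstner, W. M. Kistler, R. Naud, L. Paninski, *Neuronal Dynamics* (Cambridge University Press, 2014).

---

# Supplementary Text

## Preface

Section 1 relates our measure of cost to the earlier hardness results. Section 2 proves the lower bounds, Theorems 2 and 3(b). Section 3, which can be read separately, proves Theorems 1 and 3(a). The letters $c$ and $C$ denote positive constants that may change between uses. Other auxiliary notation is local to each proof.

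## 1 Computational hardness versus experimental cost

The argument in (1) converts a short schedule of experiments into a fast algorithm. This conversion requires that choosing the experiments and interpreting them are also fast. The circuit constructed there from CLIQUE, for example, is determined by its connectome and the clique size. Its degenerate circuits can be found without any experiment, although the search is $\mathcal{NP}$-hard.

A lower bound on experiments must instead exhibit circuits that have different answers and produce almost the same recordings. That is the approach taken below.

## 2 Definitions, constructions and lower bounds

### 2.1 Counting experiments

Every trial starts with no spikes in its past, and uses fresh noise. The synapses of a neuron are distinct pairs (source, delay), with delays in $\{1,\dots,L\}$. Self-connections are allowed. We take $d\ge1$, $W\ge2$ and $\varepsilon\le1/2$.

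A protocol may be adaptive and randomized. Its cost is the largest number of experiments it may perform. Its *transcript* consists of all recorded spikes. In this section $T$ is fixed, so it suffices to bound the total number $M$ of time steps.

Once the protocol's random choices are fixed, the probability of a transcript is a product with one factor for each unclamped neuron and step. The bounds below hold for every such choice, and hence on average.

### 2.2 Problem instances

Our circuits have a sensory layer and an odd number $r$ of motor neurons, with all delays equal to 1. The remaining neurons are unconnected, and we call them *idle*. Perturbations on a prediction list silence them. Unless stated otherwise, the gain function is
$$\varphi_0(v)=\tfrac12+\tfrac14\tanh v,$$
which is analytic in the sense of Definition 2. The readout is 1 when a majority of the motor neurons spike at step 2. All spike probabilities of unclamped neurons will lie in $[1/4,3/4]$.

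**Lemma 1.** *(a) The relative entropy between the transcripts of two such circuits is at most $6\,\mathbb E\sum(p-p')^2$. Here $p,p'$ are their spike probabilities, the sum runs over neurons and steps, and the expectation is under the first circuit.*

*(b) In the product formula, replace one neuron's spike probability $p$ at each step by $p+\delta$, where $\delta$ is complex, is determined by the past, and has $|\delta|\le\delta_0$. The ratio $\Lambda$ of the new product to the old satisfies $\mathbb E|\Lambda|\le e^{3M\delta_0^2}$.*

*Proof.* Part (a) follows from the chain rule and the inequality
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.\tag{S1}$$
In (b), an outcome $x\in\{0,1\}$ multiplies $\Lambda$ by $1+\delta(x-p)/(p(1-p))$. The conditional mean of its squared modulus is $1+|\delta|^2/(p(1-p))\le1+6\delta_0^2$. Hence $\mathbb E|\Lambda|^2\le e^{6M\delta_0^2}$. □

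Let $F(p_1,\dots,p_r)$ be the probability of a majority among independent spikes with these probabilities. It is nondecreasing and affine in each argument, and $F(\frac12,\dots,\frac12)=\frac12$.

**Lemma 2.** *(a) If $|p_j-\frac12|\le1/(4\sqrt r)$ for all $j$, then $\partial_iF\ge1/(2\sqrt r)$.*

*(b) Let $\varepsilon\le1/24$. Let the $p_i\in[1/4,3/4]$ be independent and identically distributed, with mean $\bar p$ and variance at most $\varepsilon^2/600$. If $\bar p\ge\frac12+6\varepsilon/\sqrt r$, then $F\ge\frac12+2\varepsilon$ with probability at least $0.99$. The mirror statement holds below $\frac12$.*

*Proof.* The derivative $\partial_iF$ is the probability that the other neurons tie. The inequality of arithmetic and geometric means, applied to the tied outcomes, gives
$$\partial_iF\ge\binom{r-1}{(r-1)/2}\prod_{j\ne i}\sqrt{p_j(1-p_j)}\ge\frac{\sqrt{3/4}}{\sqrt{2r}}\ge\frac1{2\sqrt r}.$$

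For (b), part (a) and monotonicity give $\mathbb EF=F(\bar p,\dots,\bar p)\ge\frac12+3\varepsilon$. Put $v=\bar p(1-\bar p)$. Expand the majority function in the orthonormal basis $\prod_{i\in S}(x_i-\bar p)/\sqrt v$, with coefficients $a_S$. Substituting $p_i$ for $x_i$ gives $F$. Since $\sum a_S^2\le1$,
$$\operatorname{Var}F=\sum_{S\ne\emptyset}a_S^2\,(\operatorname{Var}p_1/v)^{|S|}\le6\operatorname{Var}p_1 .$$
Chebyshev's inequality completes the proof. □

### 2.3 Many predictions: the terms $dq/\varepsilon^2$ and $Hq/\varepsilon^2$

Both terms follow from one version of Assouad's argument (11).

**Lemma 3.** *Consider circuits with a common connectome and readout, indexed by signs $\omega_{g,j}$ for $g\le q$ and $j\le D$. Assume:*

*(i) For every $g$ and every possible step, the squared changes in spike probability caused by flipping $\omega_{g,j}$, summed over neurons and over $j$, total at most $\kappa$.*

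*(ii) Every choice of $j_1,\dots,j_q$ determines a list $(\pi_x)_{x\in\{\pm1\}^q}$ in which changing $x_g$ from $\omega_{g,j_g}$ to its negative always lowers $f(\pi_x)$ by at least $20\varepsilon/q$.*

*Then the prediction problem requires $M\ge D/(75\kappa)$.*

*Proof.* Draw the signs and the $j_g$ independently and uniformly. Let $\hat x$ maximize the predicted value of $f(\pi_x)$. If the predictions are accurate, $\hat x$ is within $2\varepsilon$ of optimal. By (ii), it then differs from $(\omega_{g,j_g})_g$ in at most $q/10$ places. Its expected fraction of errors is thus at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

The transcript does not depend on the $j_g$. By (i) and Lemma 1(a), the relative entropy caused by flipping $\omega_{g,j_g}$ is at most $6M\kappa/D$ on average. By Pinsker's inequality, each coordinate of $\hat x$ is wrong with probability at least $\frac12(1-\sqrt{3M\kappa/D})$. Comparing the two bounds proves the claim. □

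**Lemma 4.** *Under the hypotheses of Theorem 2, $M=\Omega(dq/\varepsilon^2)$.*

*Proof.* Reducing $d$ and $q$ by constant factors, we may write $d=GD$ and $q=rG$, where $D$ is a power of two, $r$ is odd and $r(d+1)\le k$. To do so, take $r=1$ if $q\le d$, and $D=1$ otherwise.

Give each motor neuron $G$ private groups of $D$ sensory neurons, making $q$ groups in all. Let $h_1=\mathbf 1,h_2,\dots,h_D$ be the rows of a Hadamard matrix. The weights from group $g$ are
$$\frac\alpha D\sum_j\omega_{g,j}h_j,\qquad\alpha=\frac{400\varepsilon}{G\sqrt r}.$$
Every $z\in\{0,1\}^D$ has $\sum_j(h_j\cdot z/D)^2\le1$. Since $\varphi_0'\le1/4$, condition (i) holds with $\kappa=\alpha^2$.

At step 1, the perturbation $\pi_x$ clamps group $g$ to the pattern $(\mathbf 1+x_gh_{j_g})/2$. The group then contributes $\frac\alpha2(\omega_{g,1}+x_g\omega_{g,j_g})$ to its motor neuron. Each motor neuron's total input is at most $G\alpha\le1/\sqrt r$ in absolute value. In this range $\varphi_0'\ge1/10$, and Lemma 2(a) applies. A wrong $x_g$ therefore lowers $f$ by at least $\alpha/(20\sqrt r)=20\varepsilon/q$.

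Lemma 3 gives $M=\Omega(D/\alpha^2)=\Omega(dq/\varepsilon^2)$. □

This settles Theorem 2 for $s=\infty$. In the next two lemmas $s$ is finite.

**Lemma 5.** *Under the hypotheses of Theorem 2, $M=\Omega(Hq/\varepsilon^2)$.*

*Proof.* We may assume that $q$ is odd. Take $r$ motor neurons with no synapses, where $r\in[k/3,k]$ is an odd multiple of $q$, and split them into $q$ equal groups.

Fix a smooth nondecreasing function $\varphi_*$ equal to $1/4$ below $-1$, to $1/2$ on $[0,1]$, and to $3/4$ above 2. Fix a smooth function $b$ supported in $(0,1)$, with $|b|\le1$ and $b(\frac12\pm\frac14)=\pm1$. Put $D=\lfloor H\rfloor$ and $a=20\varepsilon/\sqrt r$. Group $g$ has the gain function
$$\varphi_*(v)+a\sum_{j=1}^D\omega_{g,j}\,b(Dv-j+1).$$
Since $aH^s=O(1)$, this has smoothness $s$ for sufficiently small $\eta$.

The bumps have disjoint supports, so (i) holds with $\kappa=4a^2r/q=1600\varepsilon^2/q$. The perturbation $\pi_x$ injects the current $(j_g-\frac12+\frac{x_g}4)/D$ into group $g$. Its neurons then spike with probability $\frac12+ax_g\omega_{g,j_g}$. By Lemma 2(a), a wrong $x_g$ lowers $f$ by at least $a\sqrt r/q=20\varepsilon/q$. Now apply Lemma 3. □

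### 2.4 One prediction: the term $dH^2$

Here the gain function is known and carries a fine ripple. The weights favor one phase of the ripple under one hidden input pattern. This changes behavior under that pattern, but can be detected only by measuring the weights very accurately.

**Lemma 6.** *Put $\ell=\log(k/\varepsilon)$. Under the hypotheses of Theorem 2, if $d\ge C\ell^3$, a single prediction requires $M=\Omega(dH^2/\ell^3)$.*

*Proof.* We may assume that $H^2\ge C\ell/\varepsilon^2$ for a large constant $C$, since otherwise Lemma 4 suffices. (Its list for $q=1$ has two members. Repeating a protocol a constant number of times and taking medians turns one prediction into two.)

Take $r\in[k/2,k-d]$ motor neurons that share the same $d$ sensory neurons. Their gain function is
$$\varphi(v)=\tfrac12+\tfrac18\tanh v+a\,e^{-v^2}\sin Hv,\qquad a=24\varepsilon/\sqrt r .$$
Again $aH^s=O(1)$, so $\varphi$ has smoothness $s$. Also $|\varphi'|\le C$ on the strip $|\operatorname{Im}v|\le1/H$.

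Let $G$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\frac{64\ell}{dH^2}I$. Draw $z^*\in\{0,1\}^d$ and a sign $\omega$ uniformly. Draw the weight vectors of the motor neurons independently from the density
$$G(w)\big(1+\omega\sin(Hw\cdot z^*)\big).$$
The perturbation to be predicted clamps the sensory layer to $z^*$ at step 1. Each of the events $|z^*|<d/4$ and "some weight exceeds $W$ in absolute value" has probability at most $0.01$.

*Behavior reveals $\omega$.* Fix $z^*$ with $|z^*|\ge d/4$. Under $G$, the input $V=w\cdot z^*$ is Gaussian, with variance between $16\ell/H^2$ and $64\ell/H^2$. Because $\varphi-\frac12$ is odd,
$$\omega(\bar p-\tfrac12)=\tfrac18\,\mathbb E_G[\tanh V\sin HV]+a\,\mathbb E_G[e^{-V^2}\sin^2HV].$$
The first expectation is nonnegative. Indeed, $\tanh v=\int_0^\infty\frac{\sin tv}{\sinh(\pi t/2)}\,dt$, and $\mathbb E_G[\sin tV\sin HV]\ge0$ for $t\ge0$. The second expectation is at least $\mathbb E_G\sin^2HV-\mathbb E_GV^2\ge1/4$.

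Thus $\omega(\bar p-\frac12)\ge6\varepsilon/\sqrt r$. Also $\operatorname{Var}p_i=O(\ell/H^2)\le\varepsilon^2/600$. By Lemma 2(b), a successful protocol determines $\omega$ with probability at least $2/3-0.03$.

*Experiments do not reveal $\omega$.* Suppose $M\le cdH^2/\ell^3$. Let $P_0$ be the law of the transcript when all weight vectors are drawn from $G$. By the product formula, the actual law has density $\prod_i(1+\omega m_i)$ with respect to $P_0$, where
$$m_i=\mathbb E_0[\sin(Hw_i\cdot z^*)\mid\text{transcript}].$$

Put $\xi=\frac{16\ell}{dH}(2z^*-\mathbf 1)$. Call a transcript *good* if every sensory pattern $z$ in it satisfies
$$|\xi\cdot z|\le\delta_1:=\frac{C\ell^{3/2}}{H\sqrt d}.$$
Our assumption on $d$ gives $\delta_1\le1/H$. Under $P_0$ the transcript is independent of $z^*$, and $\log M=O(\ell)$. By Hoeffding's inequality, it is good with probability at least $0.99$.

Fix $z^*$ with $|z^*|\ge d/4$, and a good transcript $y$. Let $P(y\mid w)$ be its probability when $w_i=w$ and the other weight vectors follow $G$. Shift the contour from $w$ to $w+\mathrm i\xi$. This is permitted because all arguments of $\varphi$ remain in the strip. We obtain
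$$P_0(y)\,|m_i|\le\left|\int G(w)P(y\mid w)e^{\mathrm iHw\cdot z^*}dw\right|\le e^{-2\ell}\int G(w)\,|P(y\mid w+\mathrm i\xi)|\,dw .$$
Here we used $|G(w+\mathrm i\xi)|=e^{2\ell}G(w)$ and $H\xi\cdot z^*\ge4\ell$.

Apply Lemma 1(b) with $\delta_0=C\delta_1$, setting $\delta=0$ at any step that violates goodness. For small $c$, it gives $\sum_{y\text{ good}}|P(y\mid w+\mathrm i\xi)|\le2$. Hence
$$\sum_i\mathbb E_0\big[|m_i|\mathbf 1_{\rm good}\big]\le2re^{-2\ell}\le0.01 .$$
Finally, $\prod_i(1+\omega m_i)\ge1-\sum_i|m_i|$. For either sign, the total variation distance from $P_0$, averaged over $z^*$, is therefore at most $0.03$. Even after $z^*$ is disclosed, $\omega$ can be guessed with probability at most $0.53$. This is a contradiction. □

Lemmas 4, 5 and 6 prove Theorem 2.

### 2.5 Problems 1–6

We use the moment-matching method of (12, 13), in the following form. For every even $K\ge2$, there are symmetric probability measures $\nu_-,\nu_+$ on $[-1,1]$ whose moments agree up to order $K$ and for which
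$$\int|t|\,d\nu_+-\int|t|\,d\nu_-=2E_K .$$
This is Lemma 1 of (13). Here $E_K$ is the error of the best uniform approximation of $|t|$ by polynomials of degree $K$, and $E_K\ge c/K$ by Bernstein's theorem. By symmetry, the two means of $t^+=\max(t,0)$ differ by $E_K$.

The *core* consists of $r$ motor neurons, each with $d$ private sensory neurons. It has $S=rd$ synapses. The stimulus makes every unsilenced neuron spike at step 1. Let $F^*$ be the largest probability of a motor majority over all choices of silenced neurons.

**Lemma 7.** *For sufficiently large $S$ and small $\varepsilon$, distinguishing $F^*\ge\frac12+2\varepsilon$ (the high case) from $F^*\le\frac12-2\varepsilon$ (the low case) with probability $2/3$ requires $M=\Omega(dS/(\varepsilon\log S)^2)$.*

*Proof.* Let $K$ be the least even integer that is at least $\log_2S+8$. Put
$$g=\frac{36\varepsilon}{\sqrt r},\qquad\gamma=\frac{2g}{dE_K}\le\frac{C\varepsilon K}{d\sqrt r}\le\frac14 .$$
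The weights are $\gamma t_{ij}$, where the $t_{ij}$ are independent and are drawn either all from $\nu_+$ or all from $\nu_-$. The motor gain is $\varphi_0(v-\theta)$, where $\theta$ is the midpoint of the two means of $\gamma\sum_jt_{ij}^+$. Thus $|\theta|\le d\le W$.

The optimum $F^*$ is attained by the set $N^*$ of all motor neurons and all sensory neurons of positive weight. It gives $p_i=\varphi_0(V_i)$, where $V_i=\gamma\sum_jt_{ij}^+-\theta$. Under $\nu_\pm$ we have $\mathbb EV_i=\pm g$, and
$$\operatorname{Var}V_i\le\gamma^2d\le C\varepsilon^2K^2/S,\qquad\mathbb E|V_i|^3\le C\big(g^3+(\gamma^2d)^{3/2}\big)\le g .$$
Since $|\tanh v-v|\le|v|^3/3$, it follows that $\pm(\bar p-\frac12)\ge g/6$. By Lemma 2(b), $\nu_+$ yields the high case and $\nu_-$ the low case, each with probability at least $0.99$.

Suppose $M\le1/(4\gamma^2)$. Switch the law of one weight at a time, conditioning on all the others. Let $\Lambda(w)=\sum_j\Lambda_jw^j$ be the likelihood ratio of the transcript when that weight is $w$ rather than 0. For complex $|w|\le1/2$, each spike probability changes by at most $|w|/3$. Lemma 1(b) gives $\mathbb E|\Lambda(w)|\le2$ on the circle $|w|=2\gamma$. Cauchy's formula then gives $\mathbb E|\Lambda_j|\le2(2\gamma)^{-j}$.

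The terms with $j\le K$ cancel between the two laws. One switch therefore changes the transcript by at most
$$\sum_{j>K}\gamma^j\,\mathbb E|\Lambda_j|\le2^{1-K}$$
in total variation. All $S$ switches change it by less than $0.01$, so the cases cannot be distinguished. Hence $M>1/(4\gamma^2)$, which is the claimed bound. □

*Proof of Theorem 3(b).* For a set $A$ of neurons, let the readout be 1 if there is a motor majority at step 2, or if all of $A$ spikes at step 1. The intact circuit then always performs the behavior. In the low case, the degenerate circuits are exactly the supersets of $A$. In the high case they also include $N^*$, together with any idle neurons. Both statements hold for every family allowed by Definition 4.

For Problems 1–3, take the largest core with fewer than $k$ neurons, so that $S=\Theta(k)$.

- **Problem 1.** Let $A$ be the whole circuit. In the low case there is no degenerate circuit of size $k$. In the high case, padding $N^*$ with idle neurons gives one.
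- **Problems 2 and 3.** Let $A$ be the core, padded with idle neurons to size $k$. In the low case, $A$ is the only correct answer. In the high case it is incorrect, because $N^*\subsetneq A$.

For **Problems 4–6**, take the largest core with fewer than $n$ neurons, so that $S=\Theta(n)$. Let $A$ be a single idle neuron. In the low case, $A$ is the only vital set of size 1, and it is minimal. In the high case, $A$ and $N^*$ are disjoint degenerate circuits, so no such set exists.

Every $\varepsilon$-correct answer thus distinguishes the two cases, and Lemma 7 applies. □

## 3 Nearly unbiased circuit models and a protocol to determine one

### 3.1 Unbiased errors do not accumulate

The *spike rule* of a neuron is the function $p(z,u)=\varphi(w\cdot z+u)$. A *model* assigns an estimated rule $\hat p_{i,t}$, with values in $[0,1]$, to each neuron and step. Running the model under $\pi$ with fresh random spikes gives a behavioral probability $\hat f(\pi)$.

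Write $\|X\|_*=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ for the sub-Gaussian norm. We use its triangle inequality and the standard bounds (14)
$$\Pr(|X|>t)\le2e^{-t^2/\|X\|_*^2},\qquad\mathbb Ee^{t(X-\mathbb EX)}\le e^{Ct^2\|X\|_*^2}.$$

**Definition 5** (Bias and Spread). *A random rule $\hat p$ has bias at most $\zeta$ and spread at most $\sigma$ if, for each fixed $(z,u)$,*
$$|\mathbb E\hat p(z,u)-p(z,u)|\le\zeta,\qquad\|\hat p(z,u)-p(z,u)\|_*\le\sigma .$$

No bound is required on the largest error over all inputs. This matters for obtaining a cost linear in $d$. The next proof adapts Marton's relative entropy method for concentration (15).

**Lemma 8.** *Let the rules $\hat p_{i,t}$ be independent, with bias at most $\zeta$ and spread at most $\sigma$. If $\pi$ leaves at most $k$ neurons unsilenced, then*
$$\Pr\big(|\hat f(\pi)-f(\pi)|\ge\varepsilon\big)\le2\exp\!\left(-c\,\frac{\eta\varepsilon^2-2kT\zeta^2}{\sigma^2}\right).$$

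*Proof.* Enumerate the pairs $(i,t)$ as $j=1,2,\dots$ in order of time. Let $\nu=\bigotimes_j\nu_j$ be the law of the rules. Let $\mu$ be $\nu$ conditioned on the event $E=\{\hat f(\pi)\ge f(\pi)+\varepsilon\}$, which we may assume has positive probability. Then $\mathrm{KL}(\mu\|\nu)=\log(1/\nu(E))$.

Draw a model from $\mu$ and run it once, producing spikes $X_1,X_2,\dots$. The readout is 1 with probability at least $f(\pi)+\varepsilon$. By Pinsker's inequality, the relative entropy of this run with respect to a real trial is at least $2\varepsilon^2$.

We next bound the same relative entropy from above. The history $X_{<j}$ determines whether spike $j$ is clamped. If it is not, the history determines the argument $(z,u)$ of its rule. Let $\kappa_j$ be the relative entropy, with respect to $\nu_j$, of the conditional law of $\hat p_j$ given $X_{<j}$. The variational formula for relative entropy and the sub-Gaussian bound give
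$$\big|\mathbb E_\mu[\hat p_j(z,u)\mid X_{<j}]-p_j(z,u)\big|\le\zeta+C\sigma\sqrt{\kappa_j}.$$
The conditional expectation on the left is the conditional probability of spike $j$. At most $kT$ spikes are unclamped, and each has $p_j(1-p_j)\ge\eta/2$. By (S1) and the chain rule,
$$2\varepsilon^2\le\frac2\eta\Big(2kT\zeta^2+C\sigma^2\sum_j\mathbb E\kappa_j\Big).$$

The history $X_{<j}$ is a function of the earlier rules and of randomness that is independent of all the rules. Convexity of relative entropy therefore gives
$$\sum_j\mathbb E\kappa_j\le\sum_j\mathbb E_\mu\,\mathrm{KL}\big(\mu(\hat p_j\in\cdot\mid\hat p_{<j})\,\|\,\nu_j\big)=\mathrm{KL}(\mu\|\nu).$$
Rearranging bounds $\nu(E)$. The lower tail is treated in the same way. □

### 3.2 Estimating all neurons in parallel

A *probe* clamps the whole circuit to a chosen pattern for $L$ steps. It then releases every neuron for one step, with a separate current for each. Thus it yields one independent sample of every neuron's spike rule.

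**Lemma 9.** *There are $m=O(d+\log n)$ patterns with the following property. Let $z^1,\dots,z^m$ be the inputs they deliver to any given neuron. For every binary input $z$ of that neuron, one can compute $\alpha\in\mathbb R^m$ with*
$$\sum_l\alpha_l=1,\qquad\sum_l\alpha_lz^l=z,\qquad\|\alpha\|_2\le1 .$$

*Proof.* Choose the patterns uniformly at random. The matrix $Z$ with rows $(1,2z^l-\mathbf 1)$ has independent, isotropic rows of bounded sub-Gaussian norm. By Theorem 5.39 of (14), its least singular value is at least $\sqrt m-C\sqrt{d+1}-t$ with probability at least $1-2e^{-ct^2}$.

For $m=C(d+\log n)$, this value is at least $\sqrt m/2$ for all neurons simultaneously, with probability at least $1/2$. The condition can be checked from the connectome. Take $\alpha=Z(Z^\top Z)^{-1}(1,2z-\mathbf 1)^\top$. Its norm is at most $2\sqrt{(d+1)/m}\le1$. □

A *block* is a sequence of probes whose patterns are fixed in advance. Within a block, each neuron's currents depend only on its own earlier responses in that block and on its own random choices. The records of different neurons, and of different blocks, are then independent.

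The next proof uses two known devices. A uniformly random offset linearizes a binary response with an unknown noise law, as in (16). Products of independent estimates give unbiased estimates of the terms of a Taylor expansion, as in (17).

**Lemma 10.** *Let $0<\zeta\le\sigma\le1/2$, and let $\lambda$ be a sufficiently large multiple of $\log(nTW/\zeta)$. There is a block of*
$$\Big(d\,\zeta^{-2/s}+(d+\zeta^{-1/s})\,\sigma^{-2}\Big)\lambda^{O(1)}$$
*probes that yields a rule $\hat p$ for every neuron. For each neuron there is an event, depending only on its own record and of probability at least $1-1/(100nT)$, conditional on which $\hat p$ has bias at most $\zeta$ and spread at most $\sigma$.*

*Proof.* Fix a neuron, and put $\chi(v)=\varphi(\theta+v)$ and $\Delta=\varphi_+-\varphi_-$. Call a quantity *negligible* if it is at most $(\lambda nTW/\zeta)^{O(1)}e^{-\lambda}$. Our choice of $\lambda$ makes such quantities smaller than every tolerance below.

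Put $\zeta_1=c\zeta/\lambda$ and $\sigma_1=c\sigma/\lambda$, for a small constant $c$. Let $K=s$ if $s$ is finite, and $K=\lceil\log_2(1/\zeta_1)\rceil$ otherwise. Define
$$h=\eta\,\zeta_1^{1/K},\qquad r_0=\frac{\eta^2h}{16K^2},\qquad\rho=\min\Big(\frac{\sigma_1}{K^3},\frac{r_0}{\sqrt{2\lambda}}\Big).$$
By Taylor's theorem, on any interval of length $2h$, the function $\varphi$ is within $(h/\eta)^K=\zeta_1$ of a polynomial of degree less than $K$.

To *measure a probability to within $t$* means to record a spike frequency over $C\lambda/t^2$ fresh probes. By Hoeffding's inequality, a measurement fails with negligible probability. The event in the lemma is that all measurements succeed. We condition on it, and on the outcome of Step 1. The later measurements use disjoint probes. They therefore remain independent, and their means move only negligibly.

*Step 1: calibration.* We find currents $g_l$ for which the residuals
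$$b_l=w\cdot z^l+g_l-\theta$$
are bounded by a constant. Put $W'=(d+1)W$, and choose $C_0$ with $e^{-\eta C_0}/\eta\le\eta/20$. All measurements in this step are to within $\eta/20$.

Measurements at the currents $\pm(W'+C_0)$ give $\varphi_\pm$ to within $\eta/10$. Let $\bar\varphi$ be the midpoint of these estimates. For pattern $l$ and current $u$, a frequency above $\bar\varphi$ implies $w\cdot z^l+u-\theta>-C_0$. A frequency of at most $\bar\varphi$ implies $w\cdot z^l+u-\theta<C_0$. Bisection of $[-W',W']$ down to length 1 therefore gives $|b_l|\le C_0+1$. This takes $O(m\lambda^2)$ probes.

Put $\psi(v)=\chi(b_1+v)$. We can sample $\psi(v)$ by using pattern 1 and the current $g_1+v$. For an arbitrary $(z,u)$, Lemma 9 gives
$$p(z,u)=\psi(a),\qquad a=u-\sum_l\alpha_lg_l+B,\qquad B=\sum_l\alpha'_lb_l ,$$
where $\alpha'=\alpha-(1,0,\dots,0)$. Note that $\sum\alpha'_l=0$, $\|\alpha'\|_2\le2$ and $|B|\le C\sqrt m$. Only $B$ and $\psi$ remain unknown.

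*Step 2: estimating the argument.* Take $R=C\lambda$, large enough that $\chi$ is negligibly far from its limits outside $[-R+C_0+2,\,R-C_0-2]$. Probe pattern $l$ with the current $g_l+U$, where $U$ is uniform on $[-R,R]$. Then $2R$ times the spike indicator has mean $I(b_l)$, where
$$I(b)=\int_{-R}^R\chi(b+v)\,dv .$$
For $|b|\le C_0+1$, the derivative $I'(b)=\chi(b+R)-\chi(b-R)$ differs negligibly from $\Delta$.

Let $Y_l$ be the average of $CR^2/\rho^2$ such observations, and put $Y=\sum\alpha'_lY_l$. We do not condition on these observations. The mean of $Y$ differs negligibly from $\Delta B$. Hoeffding's inequality gives $\|Y-\Delta B\|_*\le c\rho$.

To divide by $\Delta$, put $\kappa=c\rho/\sqrt m$. Measuring $\psi(R)$ and $\psi(-R)$ repeatedly gives $K'=C\lambda$ independent estimates $\Delta_j$, each within $\kappa$ of $\Delta$ and hence in $[\eta/2,1]$. Set
$$J=\sum_{j=0}^{K'}\ \prod_{i=1}^j(1-\Delta_i).$$
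This expression is nonincreasing and affine in each $\Delta_i$. When all its arguments equal $x\ge\eta/2$, it differs negligibly from $1/x$. Hence $|J-1/\Delta|\le C\kappa$, and $\mathbb EJ$ differs negligibly from $1/\Delta$.

Put $\hat a=u-\sum\alpha_lg_l+JY$. Since $J$ and $Y$ are independent, $a':=\mathbb E\hat a$ differs negligibly from $a$. The identity
$$\hat a-a=J(Y-\Delta B)+(J-1/\Delta)\Delta B$$
gives $\|\hat a-a\|_*\le\rho$.

Repeat this step to obtain independent copies $\hat a_0,\dots,\hat a_K$. It takes $d\rho^{-2}\lambda^{O(1)}$ probes in all. The same probes serve every $(z,u)$.

*Step 3: estimating the gain function.* For each multiple $v$ of $h$ with $|v|\le R+h$, put $I_v=[v-h,v+h]$. Measure $\psi$ to within $\sigma_1$ at the $K+1$ Chebyshev points of $I_v$. Let $\hat P_v$ be the interpolating polynomial, and put $P_v=\mathbb E\hat P_v$. Interpolation at these points has Lebesgue constant $O(\log(K+1))$ (18). So, on $I_v$,
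$$|\hat P_v-\psi|\le C\lambda\sigma_1,\qquad|P_v-\psi|\le C\lambda\zeta_1.\tag{S2}$$
Also measure $\psi(\pm R)$ afresh, to within $\sigma_1$. This step takes $h^{-1}\sigma^{-2}\lambda^{O(1)}$ probes. Steps 1–3 together have the stated cost.

*Step 4: the rule.* If $|\hat a_0|>R$, let $\hat p$ be the measured value of $\psi$ at the endpoint $\pm R$ of the same sign. Otherwise, let $v$ be the multiple of $h$ nearest to $\hat a_0$, and define
$$p^*=\sum_{j=0}^K\frac{\hat P_v^{(j)}(\hat a_0)}{j!}\prod_{i=1}^j(\hat a_i-\hat a_0),\qquad D=\max_i|\hat a_i-\hat a_0| .$$
Take $\hat p=p^*$ if $D\le h/K^2$, and $\hat p=\hat P_v(\hat a_0)$ if not. In either case, clip the result to $[0,1]$.

We use Markov's inequality for polynomials: if $P$ has degree at most $K$, then $\sup_{I_v}|P^{(j)}|\le(K^2/h)^j\sup_{I_v}|P|$.

*Step 5: the spread.* By (S2), $|\hat P_v-\psi(v)|\le h/\eta+C\lambda\sigma_1$ on $I_v$. When $D\le h/K^2$, Markov's inequality therefore gives
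$$|p^*-\hat P_v(\hat a_0)|\le\Big(\frac h\eta+C\lambda\sigma_1\Big)\big(e^{K^2D/h}-1\big)\le\frac{2K^2D}\eta+C\lambda\sigma_1 .$$
Since $|\psi'|\le1/\eta$, in every case of Step 4 we have, both before and after clipping,
$$|\hat p-\psi(a)|\le\frac{|\hat a_0-a|+2K^2D}{\eta}+C\lambda\sigma_1.\tag{S3}$$
Now $\|D\|_*\le2K\rho$. The spread is thus at most $C(K^3\rho+\lambda\sigma_1)\le\sigma$.

*Step 6: the bias.* Each event $|\hat a_i-a|>r_0$ has probability at most $2e^{-2\lambda}$. We may therefore condition on a value of $\hat a_0$ within $r_0$ of $a$. If $|\hat a_0|>R$, then $a$ lies in the same saturated region and the conditional bias is negligible.

Otherwise $a,a'\in I_v$. Independence and Taylor's formula give
$$\mathbb E[p^*\mid\hat a_0]=\sum_{j=0}^K\frac{P_v^{(j)}(\hat a_0)}{j!}(a'-\hat a_0)^j=P_v(a').$$
By (S2), this is within $C\lambda\zeta_1$ of $\psi(a)$.

If every $\hat a_i$ is within $r_0$ of $a$, then $D\le h/K^2$ and the right side of (S3) is at most $\eta$. The noise floor then rules out clipping, so $\hat p=p^*$. Markov's inequality and independence also give
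$$\mathbb E[(p^*)^2\mid\hat a_0]^{1/2}\le2\exp\big(K^2(\rho+r_0)/h\big)\le2e .$$
By the Cauchy–Schwarz inequality, the event $\hat p\ne p^*$ contributes negligibly to the mean. The bias is therefore at most $C\lambda\zeta_1\le\zeta$.

Both bounds hold for every successful outcome of Step 1, and hence after averaging over those outcomes. □

### 3.3 From single neurons to behavior

*Proof of Theorem 1.* Put $\zeta=c\varepsilon/\sqrt{kT}$ and $\sigma=c\varepsilon/\sqrt q$. Then $\zeta\le\sigma$, because $q\le k$. Run $T$ blocks from Lemma 10, and use block $t$ for the rules $\hat p_{i,t}$.

One experiment holds $\lfloor T/(L+1)\rfloor$ probes. The number of experiments is thus $O(L)$ times the length of one block, which is the stated bound.

With probability at least $0.99$, all $nT$ events of Lemma 10 occur. Each concerns a different record, so the rules remain independent when we condition on them. For small $c$, Lemma 8 gives
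$$\Pr\big(|\hat f(\pi)-f(\pi)|\ge\varepsilon/2\big)\le2^{-q}/100$$
for each listed $\pi$. Take a union bound over the list.

Finally, $O(q/\varepsilon^2)$ simulated trials per perturbation estimate all the $\hat f(\pi)$ to within $\varepsilon/2$, with probability at least $0.99$. They require no experiments, and each simulated spike takes polynomially many arithmetic operations. □

*Proof of Theorem 3(a).* There are at most $(n+1)^k$ sets of at most $k$ neurons. Apply Theorem 1 with both $q$ and $k$ replaced by $\min(n,\lceil k\log_2(n+1)\rceil)$. Declare such a set degenerate when its predicted probability is at least $\tau$. Classifying the larger sets by their true probabilities completes this to a family allowed by Definition 4.

The answers to Problems 1 and 2 depend only on the sets of size at most $k$. So does the answer to Problem 3, by the assumption on $k$. Exhaustive search finds these answers.

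For Problems 4–6, take $q=k=n$ and classify every set. In both cases $T$ is fixed and $s\ge1$, so the term $dH^2$ is absorbed by the other term. □

## 4 Conclusion

For noisy circuits with a known connectome and full experimental access, the cost of prediction has three sources. Random error in the weights costs $dq/\varepsilon^2$ experiments. Random error in the gain functions costs $Hq/\varepsilon^2$. The bias that arises when an uncertain input passes through a nonlinear gain function costs $dH^2$. Apart from logarithms, the number of neurons enters only through $H$, and smoothness controls how fast $H$ grows.

Some cases remain open. We have proved the term $dH^2$ necessary only when $d\gtrsim\log^3(k/\varepsilon)$. Our bounds for the six problems differ when $H\gg d$, and our lower bounds treat the trial length as fixed. The most useful extension would be to circuits with unrecorded neurons. Their shared influence can destroy the independence on which Lemma 8 depends.
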